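# A short proof of the elimination of inequality constraints in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex program that has a solution and satisfies Slater's hypothesis is considered. Turgeman and Guessab showed that its optimal value is the unconstrained minimum of an explicit function with no penalty coefficient and no higher local minimum. They also deduced a threshold beyond which the exterior penalty function is exact. A shorter proof of these results is given, under the same assumptions. It rests on one observation: comparing their function with any real number amounts to comparing a convex penalty function with that number. The proof needs no case distinction, no intermediate value argument and no duality.

**Key words** convex optimization, Slater's hypothesis, exact penalty function, fractional programming, yield design

## 1 Introduction

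This note concerns the program

$$\mu^*=\min f(\mathbf x),\qquad g_i(\mathbf x)\le 0\quad(i=1,\dots,m),\tag{1}$$

in which $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex. We suppose that it has a solution and a strictly feasible point. For a fixed $p\in[1,\infty]$, its exterior penalty function is

$$P(\mathbf x):=f(\mathbf x)+K\|\mathbf g^+(\mathbf x)\|_p,\tag{2}$$

where $c^+=\max\{c,0\}$ and $\mathbf g^+=(g_1^+,\dots,g_m^+)$. We call $P$ *exact* when its minimum over $\mathbb R^n$ is $\mu^*$.

From the strictly feasible point, Turgeman and Guessab (2001) build two functions $H$ and $\overline H=\max\{H,f\}$ that involve no coefficient $K$. Their main result is that both have minimum $\mu^*$ and that $\overline H$, which need not be convex, has no higher local minimum. They then obtain an explicit $K_0$ such that $P$ is exact for $K\ge K_0$. Propositions 1–3 below are these statements, with the same numbering and hypotheses.

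Several ingredients have a longer history. Penalty thresholds expressed through a strictly feasible point go back to Zangwill (1967) and were sharpened by Mangasarian (1985); Burke (1991) surveys the subject. Restoring feasibility by moving towards such a point is a standard device for error bounds (Robinson 1975; Bertsekas 1999). It also underlies later reformulations that use other functions (Renegar 2016; Norkin 2023). Our proof of Proposition 1 uses this device, and is the argument of Turgeman and Guessab without their auxiliary sets.

The simplification lies in what follows Proposition 1. The original treatment of the local minima of $\overline H$, the only one we know of, divides $\mathbb R^n$ into two regions. It excludes one by contradiction and handles the other by a chain of inequalities between quotients. That chain could be replaced by the theorem that local maxima of a nonnegative concave function divided by a positive convex one are global (see Frenk and Schaible 2004). This only moves the work into the cited theorem, and the division into regions remains. The original proof of exactness is a further argument, with a truncation of $f$, the intermediate value theorem and a passage to the limit.

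Here both arguments are replaced by a single sign relation, (9) below, which holds at every point and at every level. It comes from clearing a denominator, as Dinkelbach (1967) does for one ratio and Crouzeix *et al.* (1985) do for a maximum of ratios. What we add is the observation that, for $\overline H$, the outcome is always the convex function (2) with some $K\ge0$. No result from the works cited is used in the proofs.

## 2 Elimination of the constraints

Write $\hat g=\max_i g_i$. The assumptions are:

A1: the minimum in (1) is attained at a feasible point $\mathbf x^*$;

A2 (Slater's hypothesis): some point $\tilde{\mathbf x}$ satisfies $\hat g(\tilde{\mathbf x})<0$.

Set

$$a:=f(\tilde{\mathbf x}),\qquad s:=-\hat g(\tilde{\mathbf x})>0,\qquad v(\mathbf u):=\|\mathbf g^+(\mathbf u)\|_p/s.\tag{3}$$

The function $v$ is nonnegative, vanishes exactly at the feasible points, and satisfies $g_i\le sv$ for each $i$. It is convex, because each $g_i^+$ is convex and the $p$-norm is convex and coordinatewise nondecreasing on the nonnegative orthant.

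In this notation, the functions of Turgeman and Guessab are

$$H:=\frac{f(\tilde{\mathbf x})\|\mathbf g^+\|_p-\hat g(\tilde{\mathbf x})f}{\|\mathbf g^+\|_p-\hat g(\tilde{\mathbf x})}=\frac{f+av}{1+v},\qquad \overline H:=\max\{H,f\}.\tag{4}$$

For $\mathbf u\in\mathbb R^n$, form the convex combination

$$\mathbf r(\mathbf u):=\frac{\mathbf u+v(\mathbf u)\tilde{\mathbf x}}{1+v(\mathbf u)}.\tag{5}$$

This point is feasible, since the convexity of $g_i$ gives

$$g_i(\mathbf r(\mathbf u))\le\frac{g_i(\mathbf u)-s\,v(\mathbf u)}{1+v(\mathbf u)}\le0.\tag{6}$$

The convexity of $f$ therefore gives

$$\mu^*\le f(\mathbf r(\mathbf u))\le H(\mathbf u)\le\overline H(\mathbf u).\tag{7}$$

At $\mathbf u=\mathbf x^*$, where $v$ vanishes, all four terms are equal. This proves:

**Proposition 1.** *Under A1 and A2, the minimum of $H$ over $\mathbb R^n$ is attained and equals $\mu^*$.*

Now let $t$ be any real number, and define the convex function

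$$Q_t:=f+(a-t)^+v.\tag{8}$$

By (4), we have $(1+v)(H-t)=f-t+(a-t)v$. The sign ($-1$, $0$ or $1$) of a maximum does not change when one of its entries is multiplied by a positive number. Applying this to $\overline H-t=\max\{H-t,f-t\}$ and using $v\ge0$, we obtain on all of $\mathbb R^n$

$$\operatorname{sgn}(\overline H-t)=\operatorname{sgn}\max\{f-t+(a-t)v,\ f-t\}=\operatorname{sgn}(Q_t-t).\tag{9}$$

**Proposition 2.** *Under A1 and A2, the minimum of $\overline H$ over $\mathbb R^n$ is attained and equals $\mu^*$, and every local minimum of $\overline H$ has this value.*

*Proof.* The first assertion is (7), with equality at $\mathbf x^*$.

Let $\mathbf u$ be a local minimizer of $\overline H$, and put $t=\overline H(\mathbf u)$. By (9), $Q_t(\mathbf u)=t$ and $Q_t\ge t$ near $\mathbf u$. Since $Q_t$ is convex and $Q_t(\mathbf x^*)=\mu^*$, for small $\theta\in(0,1)$ we have

$$t\le Q_t\big((1-\theta)\mathbf u+\theta\mathbf x^*\big)\le(1-\theta)t+\theta\mu^*.\tag{10}$$

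Hence $t\le\mu^*$, and $t=\mu^*$ by (7). ∎

The chain (7) also shows how to recover a solution: if $\mathbf u$ minimizes $H$ or $\overline H$, then $\mathbf r(\mathbf u)$ solves (1).

## 3 Exactness of the penalty function

Take $t=\mu^*$ in (9). As $\overline H\ge\mu^*$ everywhere, we get $Q_{\mu^*}\ge\mu^*$ everywhere. Since $a\ge\mu^*$, the function $Q_{\mu^*}$ is (2) with coefficient $K_0=(a-\mu^*)/s$. Thus

$$P(\mathbf u)\ge\mu^*+(K-K_0)\|\mathbf g^+(\mathbf u)\|_p\qquad\text{for all }\mathbf u\in\mathbb R^n.\tag{11}$$

Together with $P(\mathbf x^*)=\mu^*$, this proves:

**Proposition 3.** *Under A1 and A2, the function $P$ is exact whenever*

$$K\ge K_0=\frac{f(\tilde{\mathbf x})-\mu^*}{-\hat g(\tilde{\mathbf x})}.\tag{12}$$

In particular, any known $\mu_1\le\mu^*$ yields a computable exact coefficient $K_1=(a-\mu_1)/s\ge K_0$. For $K>K_0$, (11) forces every minimizer of $P$ to be feasible, so the minimizers of $P$ are precisely the solutions of (1).

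The threshold cannot be lowered in general. Take $n=m=1$, $f(x)=-x$, $g_1(x)=x-1$ and $\tilde x=0$, so that $\mu^*=-1$ and $K_0=1$. For $u\ge1$ we have $P(u)=-u+K(u-1)$, which is unbounded below if $K<1$. In the same example $\overline H(u)=-1$ for all $u\ge1$. A minimizer of $\overline H$ can therefore be infeasible before the correction (5) is applied.

## 4 Consequences for yield design

In the discretized static method treated by Turgeman and Guessab (2001), $\mathbf x$ parametrizes the statically admissible stress fields linearly. The load factor is a linear function $\lambda(\mathbf x)=-f(\mathbf x)$, and the $g_i$ express convex strength criteria.

Suppose that the largest admissible load factor $\lambda^*=-\mu^*$ is attained, and that the zero stress field satisfies every criterion strictly. We may then take $\tilde{\mathbf x}=\mathbf 0$ and $a=0$, and Proposition 2 becomes

$$\lambda^*=\max_{\mathbf u\in\mathbb R^n}\ \min\left\{\frac{\lambda(\mathbf u)}{1+v(\mathbf u)},\ \lambda(\mathbf u)\right\},\tag{13}$$

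where every local maximum is global. The correction (5) divides a trial stress field by $1+v(\mathbf u)$, which brings it within the strength criteria.

By Proposition 3, any upper bound $\lambda_1$ on $\lambda^*$ gives the exact coefficient $\lambda_1/s$. For the von Mises bar with cuts studied by those authors, their data $\lambda_1=2$ and $s=4$ return their value $K=0.5$.

## 5 Conclusions

For a convex program with a solution and a strictly feasible point, the three propositions of Turgeman and Guessab follow from the chain (7) and the sign relation (9). The chain identifies the global minimum of $H$ and $\overline H$. The sign relation, taken at the level of a local minimum, shows that this minimum is global. Taken at the level $\mu^*$, it gives the exact penalty threshold.

The argument also explains why $H$ is replaced by $\max\{H,f\}$. Clearing the denominator of $H$ alone produces the penalty coefficient $a-t$, which is negative at levels above $a$. Taking the maximum with $f$ replaces this coefficient by its positive part, so convexity holds at every level.
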